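\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\setA}{\mathscr{A}}
\newcommand{\setF}{\mathscr{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\title{A graph relaxation scheme for the joint spectral radius\\ with the SETH-optimal exponent\\ on matrix sets with a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to compute the joint spectral radius of $r$ rational $m\times m$ matrices with relative error $\eps$, for fixed $m$. We give a deterministic scheme that produces two-sided bounds and a nearly extremal polytope norm. On sets whose spectral gap is bounded away from zero, it runs in time $r\,\eps^{-(m-1)/2-\alpha}$ for any fixed $\alpha>0$, up to a factor polynomial in the bit length of the entries. Protasov's polytope algorithm has the exponent $(m+1)/2$. The exponent $(m-1)/2$ is optimal among algorithms polynomial in $r$ and in the bit length, for every $m\ge2$ and already for matrices with entries in $[1,2]$. This holds unconditionally for algorithms that list the vertices of a nearly extremal polytope, and for all deterministic algorithms under the Strong Exponential Time Hypothesis (SETH).

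\medskip\noindent
\textbf{AMS Subject Classification:} 15A18; 15A60; 65F15; 68Q17
\end{abstract}

\section{Introduction}\label{S-intro}

Consider a finite set $\setA=\{A_1,\dots,A_r\}$ of real $m\times m$ matrices, $m\ge2$. Write $\setA^n$ for the set of its products of length $n$, and $\|\setA\|=\max_i\|A_i\|$ for the operator norm induced by a norm in $\R^m$. The \emph{joint spectral radius} \cite{RS} is
\[
\rho(\setA)=\lim_{n\to\infty}\|\setA^n\|^{1/n}=\inf_{\|\cdot\|}\|\setA\|.
\]
It also equals the supremum of $\rho(X)^{1/n}$ over $n\ge1$ and $X\in\setA^n$ \cite{BW}. A norm with $\|\setA\|\le(1+\eps)\rho(\setA)$ will be called \emph{$\eps$-extremal}.

For irreducible sets, Kozyakin \cite{Koz} constructed a relaxation scheme that converges to a Barabanov norm \cite{Bar} and gives lower and upper bounds for $\rho(\setA)$ at each step. He pointed out that the classical algorithms come without an estimate of the work needed to reach a given accuracy, and he left the rate of his own scheme open. We take up the question behind these remarks: \emph{how much work does it take to compute $\rho(\setA)$ with relative error $\eps$ in a given dimension?}

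Tsitsiklis and Blondel \cite{TB} showed that approximating $\rho(\setA)$ is NP-hard, but the dimension grows in their reduction. In fixed dimension the cost is polynomial in $1/\eps$, so the issue is the exponent. Protasov's algorithm \cite{Pr96,Pr05} takes of order $\eps^{-(m+1)/2}$ operations for a given irreducible set: it makes about $1/\eps$ passes over a polytope with about $\eps^{-(m-1)/2}$ vertices. To our knowledge this is the best published exponent. Other methods with guaranteed accuracy use tensor liftings \cite{BN} or relaxed iterations on a discretization \cite{GS,AGMM}. The method of \cite{AGMM}, which also treats two-player games, takes $O(\eps^{-2m})$ operations for positive matrices. The invariant polytope algorithm \cite{GP} often finds the exact value but need not terminate. It is also known that the number of facets of a polytope Lyapunov function cannot be bounded in terms of the dimension \cite{AJ}.

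Our estimate involves the \emph{spectral gap} of a set with $\rho(\setA)>0$,
\[
\kappa(\setA)=1-\frac{\rho(\wedge^2\setA)}{\rho(\setA)^2}\in[0,1],
\qquad \wedge^2\setA=\{\wedge^2A_1,\dots,\wedge^2A_r\}.
\]
For a single matrix this is $1-|\lambda_2|/|\lambda_1|$, the quantity that governs the power method. The condition $\kappa>0$ appears in the work of Morris \cite{Mor} on the rank one property. For positive matrices with entries in $[a,b]$ one has $\kappa\ge2a/(a+b)$; see Section~\ref{S-rem}.

The input matrices will be rational, with numerators and denominators of at most $L$ bits. Time is measured on a random access machine with logarithmic cost, so long numbers are charged for their length.

\begin{theorem}\label{T-main}
Fix $m\ge2$ and $\alpha>0$. There is a deterministic algorithm which, given $\setA$ with $\rho(\setA)>0$ and $\eps\in(0,1/2)$, returns rational numbers $\rho^\pm$ with
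\begin{equation}\label{E-bounds}
\rho^-\le\rho(\setA)\le\rho^+\le(1+\eps)\rho^-,
\end{equation}
and a finite set whose convex hull is the unit ball of a norm with $\|\setA\|\le\rho^+$. Its running time is at most
\[
C\,r\,L^C\,\eps^{-\alpha}\bigl(\eps\max\{\kappa(\setA),\eps\}\bigr)^{-(m-1)/2},
\qquad C=C(m,\alpha).
\]
The algorithm does not need to know $\kappa(\setA)$, and $\setA$ may be reducible.
\end{theorem}

Thus, when the gap is bounded below, the whole computation costs little more than one pass over the polytope. The next two theorems show that the exponent $(m-1)/2$ cannot be lowered, even on a class where $\kappa\ge2/3$. Recall that SETH asserts that for every $\delta>0$ there is a $k$ such that $k$-SAT with $n$ variables cannot be solved in time $O(2^{(1-\delta)n})$.

\begin{theorem}\label{T-seth}
Let $m\ge2$, $b>0$ and $0<\beta<(m-1)/2$. Suppose that a deterministic algorithm finds bounds \eqref{E-bounds} in time $O\bigl((rL)^b\eps^{-(m-1)/2+\beta}\bigr)$ for all sets of rational $m\times m$ matrices with entries in $[1,2]$. Then, for every $\delta>0$, Subset Sum with $n$ items and target $T$ can be solved in time $O(2^{\delta n}T^{1-\beta/(m-1)})$, and SETH is false.
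\end{theorem}

\begin{theorem}\label{T-size}
Let $m\ge2$ and $\beta>0$. There is $c>0$ such that for every sufficiently small $\eps$ some set of at most $\eps^{-\beta}$ rational $m\times m$ matrices, with entries in $[1,2]$ and $L=O(\log(1/\eps))$, has the following property: the unit ball of each of its $\eps$-extremal polytope norms has at least $c\,\eps^{-(m-1)/2}$ vertices.
\end{theorem}

The scheme replaces a long sequence of relaxation steps by one shortest path computation, on a graph adapted to the current norm. It draws on three earlier ideas. The first is the nearly linear time algorithm for shortest paths with negative weights \cite{BNW,HJS}. The second is the hierarchy of Macbeath regions of Arya, da Fonseca and Mount \cite{AFM1,AFM2}. The third is the avalanche principle of Goldstein and Schlag \cite{GoS}, a simple form of which turns walks in the graph into matrix products of large norm.

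Section~\ref{S-scheme} describes the scheme, and Section~\ref{S-proof} proves Theorem~\ref{T-main}. The lower bounds are proved in Section~\ref{S-lower}. Section~\ref{S-rem} contains examples and states what remains open.

\section{Graph relaxation iteration scheme}\label{S-scheme}

Put $q=m-1$. We write $|\cdot|$ for the maximum norm and its operator norm, and $|\cdot|_2$ for the Euclidean ones. In this section and the next, $c$ and $C$ denote positive constants depending only on $m$ and $\alpha$. A norm is in \emph{normal position} if
\begin{equation}\label{E-normal}
|x|\le\|x\|\le2m|x|,\qquad x\in\R^m.
\end{equation}
A \emph{cell} is a $q$-dimensional parallelepiped $Q$, and $\lambda Q$ is its dilation about its centre.

Let $\eta>0$ and let $s$ be an integer with $2\le s\le1/\eta$. An \emph{$(\eta,s)$-mesh} for a norm in normal position is obtained as follows. Each facet $F$ of the cube $[-1,1]^m$ is covered by finitely many cells $Q$ such that $2Q\subseteq2F$ and the norm differs from some affine function by at most $s\eta$ on $2Q$. Each cell is then split into $s^q$ equal \emph{subcells}. We denote by $V$ the set of all their vertices.

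The scheme uses three constants. The first, $c_0$, is a power of $1/2$ with $320e^{48}c_0\le1$. The second is the integer $C_0$ of Lemma~\ref{L-lower} below. The third, $\eta_0$, is a power of $1/2$ with $c_0/\eta_0\ge m$ and $C_0\eta_0\le1/4$.

The scheme keeps a norm $\|\cdot\|$ in normal position with unit ball $K=\conv(W\cup-W)$, where $W$ is finite, and a number $\gamma$ with $\|\setA\|\le\gamma$. It starts from $\|\cdot\|=|\cdot|$, $\gamma=|\setA|$, $\eta=\eta_0$, $s=2$, and repeats the following rules.

\medskip
GR$_1$: \emph{build an $(\eta,s)$-mesh and a directed graph on $V$. For each $v\in V$ and each $i$ with $A_iv\ne0$, find a subcell containing $A_iv/|A_iv|$. Join $v$ to all vertices of this subcell by edges with label $i$ and an integer weight $w$ such that}
\begin{equation}\label{E-weight}
w+10\le\eta^{-1}\ln(1/t)\le w+12,\qquad t=\frac{\|A_iv\|}{\gamma\|v\|}\le1.
\end{equation}

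GR$_2$: \emph{let $\pi(v)\in[-\infty,0]$ be the infimum of the weights of walks ending at $v$, the empty walk included. If $\pi(v)<-12/\eta$ for some $v$, go to} GR$_3$. \emph{Otherwise choose rational numbers $\mu_v$ with}
\begin{equation}\label{E-mu}
e^{-\eta}\le\mu_v\|v\|e^{\eta\pi(v)}\le1,
\end{equation}
\emph{and replace $W$ by $\{\mu_vv:v\in V\}$ and $\gamma$ by $(1-\eta/2)\gamma$. Restore normal position by a linear change of coordinates and return to} GR$_1$.

\medskip
GR$_3$: \emph{put $n=c_0/\eta$ and find a walk of negative weight and length $l\in[n,2n]$, with labels $i_1,\dots,i_l$. For}
\[
\Pi=\gamma^{-l}A_{i_l}\cdots A_{i_1}
\]
\emph{compute $|\Pi|$ with error at most $1/(16m)$, and accept the walk if the result is at least $3/(16m)$. If it is rejected, double $s$. If it is accepted and $C_0\eta>\eps/2$, halve $\eta$. In both cases return to} GR$_1$. \emph{If it is accepted and $C_0\eta\le\eps/2$, stop and output $\rho^+=\gamma$, $\rho^-=(1-C_0\eta)\gamma$, and $W\cup-W$ in the original coordinates.}

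\begin{remark}\label{R-walk}
We use the following theorem \cite[Theorem 1.1]{HJS}. In a directed graph with $N$ vertices, $M$ edges and integer weights of absolute value at most $\Omega$, one can deterministically find either a negative cycle or all distances from a given source in time $O(M\log^8N\log(N\Omega))$.

Add a source joined to every vertex by an edge of weight zero. The theorem then gives either all $\pi(v)$, or a negative cycle. Shortest paths are recovered from the distances by a search along tight edges. All weights are at least $-12$, so on entering GR$_3$ we have a negative walk that is either closed or longer than $1/\eta$. If its length is at least $n$, cut it into pieces with lengths in $[n,2n]$; one of them is negative. Otherwise it is closed, and we repeat it until the length first reaches $n$. In this last case $\Pi$ is computed by repeated squaring.
\end{remark}

\begin{remark}\label{R-normal}
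Normal position is restored by the exchange procedure of \cite{AK}. Choose a basis in $W$. While some point of $W$ has a coordinate of absolute value greater than $2$ in this basis, substitute it for the corresponding basis vector. Each exchange at least doubles the absolute value of the determinant, so the number of exchanges is at most proportional to the bit length of the points. In the doubled final basis we have $\{x:\sum|x_i|\le1/2\}\subseteq K\subseteq[-1,1]^m$, which gives \eqref{E-normal}.
\end{remark}

\section{Proof of the main result}\label{S-proof}

Put $\beta=\alpha/3$ and $\kappa=\kappa(\setA)$. The symbol $\tilde O$ hides factors polynomial in the bit length of the numbers involved and in the logarithm of the inverse accuracy. Theorem~\ref{T-main} will follow from four assertions, in which $2\le s\le1/\eta$.

\medskip
A1: \emph{rule} GR$_2$ \emph{preserves the inequality $\|\setA\|\le\gamma$;}

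A2: \emph{if a walk is accepted, then $\rho(\setA)\ge(1-C_0\eta)\gamma$;}

A3: \emph{a walk is always accepted if $s\ge n$ or $\kappa s\ge C\ln(1/\eta)$;}

A4: \emph{rule} GR$_1$ \emph{can be carried out in time $\tilde O\bigl(\#W+r(s/\eta)^{q/2}\eta^{-2\beta}\bigr)$, with a set $V$ of at most $C(s/\eta)^{q/2}\eta^{-\beta}$ points of $O(\log(1/\eta))$ bits each.}

\medskip
In proving them we divide the matrices by $\gamma$, so that $\gamma=1$ and $\|A_i\|\le1$. We write $\hat x=x/\|x\|$, and $\|\cdot\|_*$ for the dual norm.

\subsection{Rounding to the mesh and the upper bound}

\begin{lemma}\label{L-round}
Let $y$ and $u$ lie in one subcell, and let $\|\ell\|_*\le1$. Then
\begin{equation}\label{E-round}
1-\ell(\hat y)\le e^{12/s}\bigl(1-\ell(\hat u)\bigr)+8\eta.
\end{equation}
Moreover, $\hat y=\sum_v c_v\hat v$, where $v$ runs over the vertices of the subcell, $c_v\ge0$ and $\sum_v c_v\le e^{8\eta}$.
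\end{lemma}

\begin{proof}
Let $Q$ be the cell to which the subcell belongs. The function $d(x)=\|x\|-\ell(x)$ is convex, nonnegative, and within $s\eta$ of an affine function on $2Q$. The points $u^\pm=u\pm\frac s2(y-u)$ lie in $2Q$, so
\[
d(u^+)\le d(u^+)+d(u^-)\le2d(u)+4s\eta.
\]
Since $y=(1-\frac2s)u+\frac2su^+$, convexity gives
\begin{equation}\label{E-defect}
d(y)\le(1+2/s)\,d(u)+8\eta.
\end{equation}
We have $\|y\|\ge|y|\ge1$ and $\eta\le1/s$. Hence \eqref{E-defect} for $\ell=0$, with $y$ and $u$ interchanged, gives $\|u\|\le(1+10/s)\|y\|$. Dividing \eqref{E-defect} by $\|y\|$ now yields \eqref{E-round}.

Next write $y=\sum\lambda_vv$ as a convex combination of the vertices, and choose $\ell$ with $\|\ell\|_*=1$ and $\ell(y)=\|y\|$. Then $d(y)=0$, so \eqref{E-defect} applied to the pair $v,y$ gives $\|v\|\le\ell(v)+8\eta$. Therefore $\sum\lambda_v\|v\|\le\|y\|+8\eta$, and we may take $c_v=\lambda_v\|v\|/\|y\|$.
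\end{proof}

\begin{lemma}
Assertion A1 holds.
\end{lemma}

\begin{proof}
Let $K'=\conv\{\pm e^{-\eta\pi(v)}\hat v:v\in V\}$. Since $\pi\le0$, Lemma~\ref{L-round} gives $K'\supseteq e^{-8\eta}K$, so $K'$ is the unit ball of a norm. If $A_iv\ne0$, the same lemma gives $A_i\hat v=t\sum_uc_u\hat u$ with $\sum c_u\le e^{8\eta}$, where $u$ runs over the ends of the edges from $v$ with label $i$. For each such edge $\pi(u)\le\pi(v)+w$, so by \eqref{E-weight}
\[
t\,e^{-\eta\pi(v)}\le e^{-10\eta}e^{-\eta(\pi(v)+w)}\le e^{-10\eta}e^{-\eta\pi(u)}.
\]
Thus $A_iK'\subseteq e^{-2\eta}K'$. By \eqref{E-mu} the new unit ball $K''$ lies between $e^{-\eta}K'$ and $K'$. Hence $A_iK''\subseteq e^{-\eta}K''\subseteq(1-\eta/2)K''$.
\end{proof}

\subsection{Negative walks and the lower bound}

We use Bochi's inequality \cite[Theorem A]{Bo}: for each $d$ there is a constant $C(d)$ such that every bounded set $\mathscr B$ of $d\times d$ matrices satisfies
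\begin{equation}\label{E-bochi}
|\mathscr B^d|_2\le C(d)\,\rho(\mathscr B)\,|\mathscr B|_2^{\,d-1}.
\end{equation}
By \eqref{E-normal}, all products of our normalized matrices have Euclidean norm at most $C$. Put $m'=\binom m2$, and apply \eqref{E-bochi} to $\setA^{\lfloor l/m\rfloor}$ and to $(\wedge^2\setA)^{\lfloor l/m'\rfloor}$. Since $\rho(\setA)\le1$, we have $\rho(\wedge^2\setA)\le1-\kappa$, and we obtain
\begin{equation}\label{E-decay}
|X|_2\le C\rho(\setA)^{\lfloor l/m\rfloor},\qquad
|\wedge^2X|_2\le Ce^{-\kappa l/m'},\qquad X\in\setA^l.
\end{equation}

\begin{lemma}\label{L-lower}
There is an integer $C_0=C_0(m)$ such that Assertion A2 holds whenever $n\ge m$.
\end{lemma}

\begin{proof}
An accepted walk has $|\Pi|\ge1/(8m)$. By \eqref{E-decay}, $\rho(\setA)^j\ge c$ with $j=\lfloor l/m\rfloor\ge c_0/(2m\eta)$. Hence $\rho(\setA)\ge1-C/j\ge1-C_0\eta$.
\end{proof}

\begin{lemma}\label{L-shadow}
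Assertion A3 holds.
\end{lemma}

\begin{proof}
It is enough to show that $\|\Pi\|\ge1/2$, for then $|\Pi|\ge1/(4m)$. Let $v_0,\dots,v_l$ be the vertices of the walk and put $B_k=A_{i_k}$. Then $B_k\hat v_{k-1}=t_k\hat y_k$, where $0<t_k\le1$ and $y_k$ lies in one subcell with $v_k$. Put $\zeta_k=1-t_k+8\eta$. The walk is negative and $1-t\le\ln(1/t)$, so \eqref{E-weight} gives
\begin{equation}\label{E-total}
e^{48}\sum_{k=1}^l\zeta_k\le20e^{48}\eta l\le40e^{48}c_0\le\tfrac18.
\end{equation}

We first estimate short products. Let $0\le a<b\le l$ and $b-a\le4s$. Choose $\ell_b$ with $\|\ell_b\|_*=\ell_b(\hat v_b)=1$, and define $\ell_{k-1}=\ell_k\circ B_k$. All these functionals have norm at most one. By \eqref{E-round}, the numbers $d_k=1-\ell_k(\hat v_k)$ satisfy $d_b=0$ and
\[
d_{k-1}=1-t_k+t_k\bigl(1-\ell_k(\hat y_k)\bigr)\le\zeta_k+e^{12/s}d_k.
\]
Therefore
\begin{equation}\label{E-short}
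\|B_b\cdots B_{a+1}\|\ge1-d_a\ge1-e^{48}\sum_{a<k\le b}\zeta_k.
\end{equation}
This settles the case $l\le4s$, and in particular the case $s\ge n$.

Now let $l>4s$ and $\kappa s\ge C\ln(1/\eta)$. Write $\Pi=X_J\cdots X_1$, where each block has between $s$ and $2s$ factors. By \eqref{E-total} and \eqref{E-short},
\[
\|X_{j+1}X_j\|\ge1-\theta_j,\qquad\theta_j\ge0,\qquad\sum_{j<J}\theta_j\le\tfrac14.
\]
The second singular value of $X_j$ is at most $|\wedge^2X_j|_2^{1/2}$. If the constant in the assumption on $s$ is large, \eqref{E-decay} therefore gives a matrix $R_j$ of rank at most one with $\|X_j-R_j\|\le\eta^2/2$. After dividing $R_j$ by $\max\{1,\|R_j\|\}$, we have $\|R_j\|\le1$ and $\|X_j-R_j\|\le\eta^2$.

Write $R_jx=\phi_j(x)z_j$ with $\|z_j\|=1$ and $\|\phi_j\|_*\le1$. Then $\|R_{j+1}R_j\|=\|\phi_j\|_*|\phi_{j+1}(z_j)|$, and so
\[
\|R_J\cdots R_1\|=\|\phi_1\|_*\prod_{j<J}|\phi_{j+1}(z_j)|
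\ge\prod_{j<J}\|R_{j+1}R_j\|\ge\tfrac34-2J\eta^2.
\]
All the factors are contractions, so $\|\Pi-R_J\cdots R_1\|\le J\eta^2$. Since $J\le2c_0/\eta$, we get $\|\Pi\|\ge1/2$.
\end{proof}

\subsection{Construction of the mesh}\label{S-mesh}

The statements in this subsection are versions, for convex functions, of results in \cite{AFM1,AFM2}. We include proofs because we need rational cells and bounds on bit length. Let $U=[-1,1]^q$, and let $\setF$ be the class of continuous convex functions $f:2U\to[-1,1]$.

\begin{lemma}\label{L-cover}
Let $f\in\setF$ and $0<\delta<1$. Then $U$ can be covered by at most $C\delta^{-q/2}$ rational cells $Q$ such that $2Q\subseteq\frac32U$ and $|f-a_Q|\le\delta$ on $2Q$ for some rational affine function $a_Q$.
\end{lemma}

\begin{proof}
For $x\in\frac32U$ define the convex bodies
\begin{align*}
M(x)&=\{h\in\tfrac12U:\ f(x+h)+f(x-h)-2f(x)\le\delta\},\\
P(x)&=\{p:\ f(y)\ge f(x)+\langle p,y-x\rangle-\delta\ \text{ for all }y\in2U\}.
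\end{align*}
The first is symmetric, and the second is bounded by a constant. If $a$ is an affine function supporting $f$ at $x$, then
\begin{equation}\label{E-flat}
0\le f-a\le\delta\quad\text{on }x+M(x).
\end{equation}
Let $y\in\frac32U$ with $y-x\in\frac12M(x)$, and let $h\in\frac12M(x)$. By \eqref{E-flat}, the second difference of $f$ at $y$ with step $h$ is at most $2\delta$. By convexity $h/2\in M(y)$, so $M(x)\subseteq4M(y)$. Applying this twice, we get
\begin{equation}\label{E-engulf}
\tfrac14M(x)\subseteq M(y)\subseteq4M(x)\quad\text{if }y-x\in\tfrac18M(x).
\end{equation}

We claim that for each boundary point $h$ of $M(x)$ there are $p,p'\in P(x)$ with $\langle p-p',h\rangle\ge\delta/4$. If $|h|=1/2$, this holds because $\nabla a\pm\frac\delta4e_i\in P(x)$ for every coordinate vector $e_i$. Otherwise the second difference equals $\delta$. Put $g=f-a\ge0$; by symmetry we may assume $g(x+h)\ge\delta/2$. Let $b$ be an affine function supporting $g$ at $x+h$. Since $b(x)\le0$, there is $\lambda\in(0,1]$ with $\lambda(b(x+h)-b(x))=\delta/2$. Then $\lambda b\le g$ and $\lambda b(x)\ge-\delta/2$, so $p=\nabla a+\lambda\nabla b$ and $p'=\nabla a$ prove the claim.

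The claim says that $P(x)-P(x)$ contains $\frac\delta4M(x)^\circ$, where $\circ$ denotes the polar. John's ellipsoid theorem gives $\vol M\cdot\vol M^\circ\ge c$ and $\vol(P-P)\le C\vol P$. Hence
\begin{equation}\label{E-mahler}
\vol M(x)\cdot\vol P(x)\ge c\,\delta^q.
\end{equation}
If $p\in P(x)$ and $p'\in P(x')$, then $\langle p-p',x-x'\rangle\ge-2\delta$. If also $x+p=x'+p'$, this reads $|x-x'|_2^2\le2\delta$. Fubini's theorem in the variables $(x,x+p)$ therefore gives
\begin{equation}\label{E-minty}
\int_{\frac32U}\vol P(x)\,dx\le C\delta^{q/2}.
\end{equation}

Put $t=1/(200q)$, and consider points $x_j\in U$ for which the sets $x_j+tM(x_j)$ are disjoint. By \eqref{E-engulf} and \eqref{E-mahler}, each of these sets contributes at least $c\delta^q$ to \eqref{E-minty}. So there are at most $C\delta^{-q/2}$ points. Take a maximal such family. For each $y\in U$, the set $y+tM(y)$ meets some $x_j+tM(x_j)$. Applying \eqref{E-engulf} at a common point gives $M(y)\subseteq16M(x_j)$, and so $y\in x_j+17tM(x_j)$.

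By John's theorem there is a cell $Q_j'$ centred at zero with $Q_j'\subseteq M(x_j)\subseteq qQ_j'$. Put $Q_j=x_j+\frac14Q_j'$. The cells $\frac12Q_j$ cover $U$, and $4Q_j\subseteq x_j+M(x_j)\subseteq\frac32U$. By \eqref{E-flat}, $f$ is within $\delta/2$ of an affine function on $4Q_j$. These margins allow a small perturbation making the cells and the functions rational.
\end{proof}

\begin{lemma}\label{L-table}
There is $c_1>0$ with the following property. Let $0<\xi\le1$, and suppose that $f\in\setF$ can be evaluated with error $c_1\xi$. With $C\xi^{-q/2-\beta}$ evaluations and $\tilde O(\xi^{-q/2-\beta})$ further time, one can construct at most $C\xi^{-q/2-\beta}$ cells $Q$ covering $U$, and affine functions $a_Q$, such that $2Q\subseteq2U$ and $|f-a_Q|\le\xi$ on $2Q$. These data have $O(\log(2/\xi))$ bits each. A cell containing a given point of $U$ can then be found in time $\tilde O(1)$.
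\end{lemma}

\begin{proof}
Fix a rational $\delta<1/4$ so small that the bound of Lemma~\ref{L-cover} is at most $(4\delta)^{-q/2-\beta}$. The functions in $\setF$ are uniformly bounded and uniformly Lipschitz on $\frac32U$. Hence the values of $f$ on a fixed finite rational grid, known with error $\delta/2$, identify a member of a fixed finite subset of $\setF$ that is $3\delta$-close to $f$ on $\frac32U$. The coverings of Lemma~\ref{L-cover} for this finite subset are stored in the program.

A constant number of evaluations thus gives a covering of $U$ by cells $Q=z+HU$, with $z$ the centre and $H$ an invertible matrix, for which
\[
x\mapsto(f-a_Q)(z+Hx)/(4\delta)
\]
again belongs to $\setF$. Repeat this in each cell, down to the least depth $d$ with $(4\delta)^d\le\xi$. The resulting tree has at most $C\xi^{-q/2-\beta}$ nodes, and its leaves are the required cells. At depth $j<d$ we need $f$ with error $(4\delta)^j\delta/2\ge\xi\delta/2$, so $c_1=\delta/2$ suffices. The affine substitutions come from a finite rational family, so each level adds $O(1)$ bits. A point is located by descending the tree.
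\end{proof}

The next lemma lets us evaluate a maximum of many affine functions without scanning them each time.

\begin{lemma}\label{L-envelope}
Let $f(x)=\max_{1\le j\le N}(\langle p_j,x\rangle-b_j)$ with rational $p_j\in U$ and $b_j\in[-1,1]$, and let $0<\xi\le1$. After preprocessing in time $\tilde O(N+\xi^{-q/2-2\beta})$, the function $f$ can be evaluated on $U$ with error $\xi$ in time $\tilde O(1)$.
\end{lemma}

\begin{proof}
We give a recursive construction for all $\xi>0$. If $\xi\ge q+1$, the answer $0$ suffices. Otherwise we apply Lemma~\ref{L-table} to $f/(2q+1)$ and answer queries from the resulting table. To build the table we must be able to evaluate $f$ on $2U$ with error $c_1\xi$.

The function $g(p)=\max_{x\in2U}(\langle p,x\rangle-f(x))$ is convex and bounded by $6q+1$ on $2U$. A grid search evaluates it to any fixed accuracy in time $\tilde O(N)$. Let $\delta$ be a small rational constant, chosen below. In time $\tilde O(N)$, Lemma~\ref{L-table} gives at most $C\delta^{-q/2-\beta}$ cells $Q=z+HU$ covering $U$, and functions $a_Q(p)=\langle p,x_Q\rangle+d_Q$, with $|g-a_Q|\le\delta$ on $2Q$. Assign each index $j$ to one cell containing $p_j$, and discard it if $|b_j-a_Q(p_j)|>\delta$. For the remaining indices put
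\[
p_j'=H^{-1}(p_j-z)\in U,\qquad
b_j'=\frac{b_j-a_Q(p_j)}{2\delta}\in[-1,1],\qquad
x'=\frac{H^T(x-x_Q)}{2\delta}.
\]
Then
\begin{equation}\label{E-rescale}
\langle p_j,x\rangle-b_j=\langle z,x-x_Q\rangle-d_Q+2\delta\bigl(\langle p_j',x'\rangle-b_j'\bigr).
\end{equation}

Suppose that the index $j$ attains the maximum at $x\in2U$. Then $g(p_j)=b_j$, so $j$ was not discarded. Also $g(p)\ge g(p_j)+\langle p-p_j,x\rangle$ for all $p$. Taking $p=p_j+Hv\in2Q$ with $v\in U$, we get $\langle Hv,x-x_Q\rangle\le2\delta$. Hence $x'\in U$. It follows that $f(x)$ is the maximum of \eqref{E-rescale} over the cells with $x'\in U$ and the indices remaining in them.

It is therefore enough to solve the same problem in each nonempty cell, with error $c_1\xi/(2\delta)$. One evaluation of $f$ then takes a constant number of table queries. Choose $\delta<c_1/4$ so small that the number of cells is at most $(c_1/(2\delta))^{q/2+2\beta}$. At a level of the recursion with error $\xi'$ there are at most $(\xi'/\xi)^{q/2+2\beta}$ subproblems, and each table costs $\tilde O((\xi')^{-q/2-\beta})$. Each index occurs at most once per level. There are $O(\log(2/\xi))$ levels, each adding $O(1)$ bits. Summing over the levels gives the bound.
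\end{proof}

\begin{corollary}\label{C-norm}
A norm in normal position with unit ball $\conv(W\cup-W)$ can be evaluated with relative error $\xi$ in time $\tilde O(1)$, after preprocessing in time $\tilde O(\#W+\xi^{-q/2-2\beta})$.
\end{corollary}

\begin{proof}
On each facet of $[-1,1]^m$, the dual norm $\|y\|_*=\max_{w\in W}|\langle w,y\rangle|$ has the form in Lemma~\ref{L-envelope}. So it can be evaluated with error $\xi'|y|$, for a prescribed $\xi'$. For $|x|=1$,
\[
1/\|x\|=\min\{\|y\|_*:\langle y,x\rangle=1\}\in[1/(2m),1],
\]
and the minimum is attained with $|y|\le2m$. Eliminate a coordinate $y_i$ with $|x_i|=1$. It remains to minimize a $C$-Lipschitz convex function on $2mU$, given its values with error $C\xi'$.

In one variable, compare the approximate values at the two trisection points of the current interval, and discard the outer third next to the larger one. By convexity this raises the minimum by at most twice the evaluation error. After $O(\log(1/\xi'))$ steps the interval is shorter than $\xi'$. Partial minima are again convex and Lipschitz, so the search can be nested $q$ times. The total error is $O(\xi'\log^q(1/\xi'))$, and $\xi'=c\,\xi/\log^q(2/\xi)$ suffices.
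\end{proof}

\begin{lemma}
Assertion A4 holds.
\end{lemma}

\begin{proof}
Apply Corollary~\ref{C-norm} with $\xi=c\eta$. On each doubled facet, the norm divided by $4m$ belongs to $\setF$. Lemma~\ref{L-table} with error $s\eta/(4m)$ gives a mesh with
\[
\#V\le C(s\eta)^{-q/2-\beta}(s+1)^q\le C(s/\eta)^{q/2}\eta^{-\beta}.
\]
Each pair $(v,i)$ then requires one point location and two evaluations of the norm, and produces $2^q$ edges.
\end{proof}

\subsection{Completion of the proof of Theorem~\ref{T-main}}

By A3, $s$ is doubled only when $s<n$, and $\eta$ never increases. So the inequality $s\le1/\eta$ always holds. By A1 and A2 the output satisfies \eqref{E-bounds}, because $(1-\eps/2)^{-1}\le1+\eps$. Throughout the run $\eta\ge c\eps$, so A3 also gives
\begin{equation}\label{E-s}
s\le\frac{C\ln(1/\eps)}{\max\{\kappa,\eps\}}.
\end{equation}
In particular, GR$_3$ is executed $O(\log(1/\eps))$ times.

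Since $\rho(\setA)>0$, some product of $m$ input matrices is nonzero. Its norm is at least $2^{-CL}$, so \eqref{E-bochi} gives $\rho(\setA)\ge2^{-CL}$, with a larger $C$. Initially $\gamma\le2^{CL}$, and always $\gamma\ge\rho(\setA)$. Hence the norm is updated $O(L)$ times while $\eta=\eta_0$. Each later value of $\eta$ starts with $\rho(\setA)\ge(1-2C_0\eta)\gamma$, which allows only $O(1)$ updates. So there are $O(L+\log(1/\eps))$ passes in all.

The numbers $\mu_v$ lie between two positive constants and can be chosen with $O(\log(1/\eta))$ bits. By A4, the new points and the change of coordinates in Remark~\ref{R-normal} have this bit length too, whatever the previous history. Keep a common denominator for each matrix. Then an update adds $O(\log(1/\eps))$ bits to the matrices and to $\gamma$. In GR$_3$ all partial products are contractions in the current norm, so rounding errors accumulate at most linearly in $l$, and $O(\log(1/\eta))$ bits of precision suffice. Thus all numbers have length polynomial in $L+\log(1/\eps)$. Also $\log r=O(L)$, since the matrices are distinct.

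By A4, Remarks~\ref{R-walk} and~\ref{R-normal}, and \eqref{E-s}, each pass takes time
\[
\tilde O\Bigl(r\,\eps^{-2\beta}\bigl(\eps\max\{\kappa,\eps\}\bigr)^{-q/2}\Bigr).
\]
The powers of $\log(1/\eps)$ are absorbed by one more factor $\eps^{-\beta}$, and $3\beta=\alpha$. \qed

\section{Optimality of the exponent}\label{S-lower}

\subsection{Positive matrices that add vectors}

Number the coordinates of $\R^m$ by $0,\dots,q$. Put $\one=(1,\dots,1)^T$ and $\psi=(m,-1,\dots,-1)^T$, so that $\psi^T\one=1$. In this section constants may depend on $m$ and on an integer $k\ge2$.

\begin{lemma}\label{L-gadget}
There are rational invertible matrices $S_0,\dots,S_k$ and a rational $\sigma\in(0,1)$ with the following property. Let $\mathscr D_1,\dots,\mathscr D_k$ be nonempty finite sets of matrices $D$ with $|D-I|\le\sigma$, and let
\[
\setA=\{A_0\}\cup\{S_jDS_{j-1}^{-1}:1\le j\le k,\ D\in\mathscr D_j\},\qquad
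A_0=S_0\one\psi^TS_k^{-1}.
\]
Then the matrices of $\frac{3m}2\setA$ have entries in $[1,2]$, and
\[
\rho(\setA)^{k+1}=\Phi:=\max_{D_j\in\mathscr D_j}\psi^TD_k\cdots D_1\one.
\]
\end{lemma}

\begin{proof}
Choose distinct rational Euclidean unit vectors $x_0,\dots,x_k$ so close to $\one/\sqrt m$ that all entries of all $x_ix_j^T$ lie in $(\frac2{3m},\frac4{3m})$. There is $\omega>0$ with $|x_i^Tx_j|\le1-3\omega$ for $i\ne j$. Choose rational invertible matrices $G_j$ mapping $\one$ to $x_j$ and $\psi^\perp$ onto $x_j^\perp$; then $\psi^TG_j^{-1}=x_j^T$. For a small rational $\tau>0$ put
\[
\Lambda=\one\psi^T+\tau(I-\one\psi^T),\qquad S_j=G_j\Lambda^j.
\]
Then $S_jS_{j-1}^{-1}=x_jx_{j-1}^T+O(\tau)$ and $A_0=x_0x_k^T$.

Say that $S_jDS_{j-1}^{-1}$ has type $j$ and that $A_0$ has type $0$, with indices taken modulo $k+1$. By choosing first $\tau$ and then $\sigma$ small, we make all matrices of type $j$ as close to $x_jx_{j-1}^T$ as we wish. In the same way all the numbers $\psi^TD_k\cdots D_1\one$ are made as close to $1$ as we wish. This gives the statement about the entries. The identity
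\begin{equation}\label{E-cycle}
A_0(S_kD_k\cdots D_1S_0^{-1})A_0=(\psi^TD_k\cdots D_1\one)A_0
\end{equation}
shows that $\rho(\setA)^{k+1}\ge\Phi$.

Call a product a \emph{run} if its types, read from right to left, are cyclically consecutive: $a,a+1,\dots,b$. By \eqref{E-cycle}, complete cycles can be removed from a run until at most $2k+1$ factors remain. Each removal produces a scalar in $(0,\Phi]$, and the remaining product is close to $x_bx_{a-1}^T$. Since $\Phi$ is close to $1$, a run of length $l$ has the form
\[
\mu\,(x_bx_{a-1}^T+E),\qquad0<\mu\le\Phi^{l/(k+1)},\qquad|E|_2\le\omega,
\]
provided $\tau$ and $\sigma$ are small enough.

Split an arbitrary product of length $n$ into maximal runs. If one run ends with type $b$ and the next starts with type $a'$, then $a'-1\ne b$. The product of the two corresponding brackets therefore has Euclidean norm at most $1-3\omega+2\omega+\omega^2\le1$. Grouping the runs in pairs gives $|\setA^n|_2\le2\Phi^{n/(k+1)}$, and so $\rho(\setA)^{k+1}\le\Phi$.
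\end{proof}

Let $B\ge2$ be an integer, and let $Z_1,\dots,Z_k\subseteq\mathbb Z^q\cap[-kB,kB]^q$ be nonempty. Put
\[
h=\frac{\sigma}{10k^2B},\qquad\eps_B=\frac{h^2}{100k},\qquad
D(z)=\diag(e^{h\bar z},e^{hz_1},\dots,e^{hz_q}),\quad\bar z=\frac1m\sum_{i=1}^qz_i.
\]
Then $D(z)D(z')=D(z+z')$ and $(1+\eps_B)^{k+1}\le1+h^2/25$. Set $z_0=0$, so that $\bar z$ is the mean of $z_0,\dots,z_q$. For $h|z|\le1$, Taylor's formula at $h\bar z$ gives
\begin{equation}\label{E-amgm}
1-\psi^TD(z)\one=\sum_{i=0}^q\bigl(e^{hz_i}-e^{h\bar z}\bigr)
\ge\frac{h^2}{2e}\sum_{i=0}^q(z_i-\bar z)^2\ge\frac{h^2|z|^2}{11}.
\end{equation}

Let $\mathscr D_j$ consist of the matrices $D(z)$, $z\in Z_j$, with their diagonal entries rounded to rationals with relative error at most $h^2/(10^4km)$. The rounding changes each $\psi^TD_k\cdots D_1\one$ by at most $h^2/100$. Lemma~\ref{L-gadget} gives a set $\setA$ of at most $1+\sum_j\#Z_j$ rational matrices with $L=O(\log B)$. By \eqref{E-amgm},
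\begin{equation}\label{E-dich}
\begin{aligned}
|\rho(\setA)^{k+1}-1|&\le h^2/100&&\text{if }0\in Z_1+\dots+Z_k,\\
\rho(\setA)^{k+1}&\le1-h^2/13&&\text{otherwise}.
\end{aligned}
\end{equation}
The factor $3m/2$ affects neither relative errors nor $\eps$-extremality, and we omit it below.

\subsection{Proof of Theorem~\ref{T-seth}}

Take an instance of Subset Sum with $n$ positive integers not exceeding the target $T$, and put $B=\lfloor T^{1/q}\rfloor+1$. Split the items into $k-1$ groups of nearly equal size. For $j<k$, let $Z_j\subseteq\{0,\dots,B-1\}^q$ consist of the base $B$ digit vectors of those subset sums of the $j$th group that do not exceed $T$. The last set accounts for the carries:
\[
Z_k=\Bigl\{-z:\ z\in\{0,\dots,kB\}^q,\ \sum_{i=1}^qz_iB^{i-1}=T\Bigr\}.
\]
Here each $z_i$ is determined modulo $B$ by the preceding coordinates. So $Z_k$ has at most $(k+1)^q$ elements and can be listed directly. All the sets are nonempty, and the instance is solvable exactly when $0\in Z_1+\dots+Z_k$.

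The values of $\rho(\setA)^{k+1}$ in the two cases of \eqref{E-dich} differ by a factor of at least $1+h^2/15$. Hence bounds \eqref{E-bounds} with $\eps=\eps_B$ decide the instance. We have $r=O(2^{n/(k-1)})$, $L=O(\log(2T))$ and $1/\eps_B=O(T^{2/q})$. The matrices are constructed in time $r$ times a polynomial in $n+\log T$. The assumed algorithm then takes time
\[
O\bigl(2^{bn/(k-1)}\log^b(2T)\,T^{1-2\beta/q}\bigr).
\]
For any $\delta>0$, a sufficiently large fixed $k$ makes the total $O(2^{\delta n}T^{1-\beta/q})$.

Abboud, Bringmann, Hermelin and Shabtay \cite{ABHS} proved that, under SETH, for every $\beta'>0$ there is $\delta>0$ such that Subset Sum cannot be solved in time $O(2^{\delta n}T^{1-\beta'})$. Taking $\beta'=\beta/q$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{T-size}}

Fix an integer $l>q/(2\beta)$, and put $k=2l$ and $B=N^l$, where $N$ is the largest integer with $\eps\le\eps_B$. Then $B$ is of order $\eps^{-1/2}$. Take
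\[
Z_j=N^{j-1}\{0,\dots,N-1\}^q,\qquad Z_{l+j}=-Z_j,\qquad1\le j\le l.
\]
The set $\setA$ has at most $kN^q+1$ elements, which is at most $\eps^{-\beta}$ for small $\eps$. For $z\in\{0,\dots,B-1\}^q$, the base $N$ digits of $z$ select a product $D_z^+\in\mathscr D_l\cdots\mathscr D_1$ and a product $D_z^-\in\mathscr D_k\cdots\mathscr D_{l+1}$. They satisfy $D_z^\pm=D(\pm z)(I+O(h^2))$.

Let $\|\cdot\|$ be an $\eps$-extremal polytope norm, scaled so that $\|S_0\one\|=1$, and put $K=\{a:\|S_la\|\le1\}$. By \eqref{E-dich}, every product of at most $k+1$ matrices from $\setA$ has norm at most $\lambda=1+h^2/10$. Apply this to $S_lD_z^+S_0^{-1}$ and to $A_0S_kD_z^-S_l^{-1}$. We obtain
\begin{equation}\label{E-sandwich}
D_z^+\one\in\lambda K,\qquad\psi^TD_z^-a\le\lambda\quad\text{for all }a\in K.
\end{equation}
Since $\psi^TD_z^-D_z^+\one\ge1-h^2/100$, for each $z$ there is a vertex $a$ of $K$ with $\psi^TD_z^-a\ge1-h^2/5$.

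Let $z\in\{1,\dots,B-2\}^q$, take such a vertex, and put $g=D_z^-a$. Then $\psi^Tg=1+O(h^2)$. For $1\le i\le q$, the second relation in \eqref{E-sandwich} at the neighbours $z\pm e_i$ gives
\[
\lambda\ge\psi^TD^-_{z\pm e_i}a=\psi^Tg\pm h(g_i-g_0)+O(h^2|g|).
\]
So $|g_i-g_0|\le Ch(1+|g|)$. Since $\psi^Tg=g_0+\sum_{i\ge1}(g_0-g_i)$, it follows that $|g-\one|\le Ch(1+|g|)$. For small $h$ this means $g=\one+O(h)$, that is, $a_i=e^{hz_i}(1+O(h))$.

Thus the vertex $a$ determines $z$ up to a bounded number of possibilities. Hence $K$ has at least $c(B-2)^q\ge c'\eps^{-q/2}$ vertices. \qed

\section{Examples and concluding remarks}\label{S-rem}

\begin{example}
Suppose that all entries of the matrices lie in $[a,b]$, where $a>0$. By the Birkhoff--Hopf theorem, each matrix contracts Hilbert's projective metric by a factor of at most $\tau=(b-a)/(b+a)$, and a product of $n$ of them satisfies $|\lambda_2|\le\tau^n\lambda_1$; see \cite{EN}. The formula of \cite{BW}, applied to $\wedge^2\setA$, gives $\rho(\wedge^2\setA)\le\tau\rho(\setA)^2$. Hence $\kappa\ge2a/(a+b)$. For entries in $[1,2]$ we get $\kappa\ge2/3$, so the upper and lower bounds above apply to the same class.
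\end{example}

\begin{example}
For $m=2$ we have $\kappa=1-\max_i|\det A_i|/\rho(\setA)^2$. So the gap is positive unless $\rho(\setA)$ equals its trivial lower bound $\max_i|\det A_i|^{1/2}$. Both test pairs in \cite{Koz} consist of matrices of determinant one, and the reported radii $1.389$ and $1.192$ correspond to gaps of about $0.48$ and $0.30$. For each set with positive gap, Theorem~\ref{T-main} gives time $O(\eps^{-1/2-\alpha})$. With no assumption on the gap it gives $O(rL^C\eps^{-1-\alpha})$, which still improves on Protasov's exponent $3/2$.
\end{example}

We have not determined the optimal exponent for sets with an arbitrarily small gap. There Theorem~\ref{T-main} gives the exponent $m-1$, which is worse than Protasov's when $m\ge4$. The obstacle is slow drift. For instance, a rotation through an angle smaller than the mesh size creates loops in the graph that no trajectory follows for long.

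The lower bounds use sets whose size grows with $1/\eps$, and they say nothing about a fixed number of matrices. The norm produced by the scheme is $\eps$-extremal, but we do not claim that it is close to a Barabanov norm. Finally, the constants in the construction are very large, and a practical implementation would need further work.

\end{document}
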